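# The Critical Exponent and the Optimal Scaling of Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for SHAMPOO$^{4p}$ involve the largest distance between an iterate and the comparator, a quantity that the algorithm itself produces. We determine what remains of these guarantees once that distance is accounted for. For a convex function of an $m\times n$ matrix with bounded, unbiased stochastic subgradients, the answer depends on the single number $\kappa=p(m+n-2)$. With the scaling factor of Kim and Oh, the worst-case regret exponent is exactly $\frac12+\kappa$ when $\kappa<\frac12$. When $\kappa>\frac12$, the iterates can remain suboptimal by a constant forever. We introduce a determinant-based scaling factor that lowers the exponent to $\frac{1+\kappa}2$, and we prove that it is optimal among all regular scaling factors when $\kappa<1$. For $\kappa\ge1$, no regular scaling factor gives a polynomial convergence rate.

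## 1 Introduction

SHAMPOO [Gupta et al., 2018] multiplies a gradient matrix on both sides by inverse powers of accumulated second moments. Its implementation requires two choices: the exponent $p$ and a scalar that sets the length of the step. Kim and Oh [2026] recently supplied a scaling factor for every $p\in(0,\frac12]$. For a fixed step size $\eta$, their analysis bounds the regret by $\widetilde O((D_{\rm op}^2/\eta+\eta)\sqrt T)$, where $D_{\rm op}=\max_{t\le T}\|X_t-X^*\|_{\rm op}$. Read this way, all exponents have the same rate.

Their algorithm has no projection, however, so $D_{\rm op}$ depends on the exponent and the scaling. This raises a question that the bound cannot settle: *which exponents actually minimize a convex function, and which scaling factor is best for a given exponent?*

We answer both parts for stochastic convex optimization. Each eigenvalue of the two accumulators, apart from one on each side, can contribute a factor $T^p$ to $D_{\rm op}^2$. A single convex function can collect all these factors. Table 1 gives the resulting rates.

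**Table 1:** Worst-case exponent of $T$ in the expected regret, capped at one. Here $\kappa=p(m+n-2)$. Both rows are exact.

| Scaling factor | Regret exponent | Polynomial convergence rate exactly when |
|---|---|---|
| Kim and Oh [2026] | $\min\{1,\frac12+\kappa\}$ | $p<\frac1{2(m+n-2)}$ |
| Determinant scaling (this paper), optimal among regular scalings | $\min\{1,\frac{1+\kappa}2\}$ | $p<\frac1{m+n-2}$ |

### 1.1 Main Contributions

- **A bound in terms of the initial distance.** We bound the expected regret of scaled SHAMPOO$^{4p}$ by $\widetilde O(T^{1/2+\kappa})$ without assuming bounded iterates (Theorem 2).
- **A better scaling factor.** A factor computed from the same eigenvalues achieves $\widetilde O(T^{(1+\kappa)/2})$. It doubles the range of exponents that have a polynomial rate (Theorem 4).
- **Matching lower bounds for every matrix shape.** Both exponents are exact, and no regular scaling improves the second (Theorem 5 and Corollary 7). The hard instances use one fixed convex function and independent additive noise.

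## 2 Related work

### 2.1 Shampoo and its scaling

Gupta et al. [2018] analyze $p=\frac14$. Kim and Oh [2026] sharpen that analysis and treat all $p\in(0,\frac12]$. Their inequalities remain valid on our instances, where $D_{\rm op}$ grows polynomially. We use their estimate of the dual-norm term.

Xie et al. [2025] and An et al. [2025] study one-sided preconditioning. Jiang et al. [2026] and Kovalev [2026] develop methods whose iterates stay in an operator-norm ball by construction. Our subject is the unconstrained two-sided update.

### 2.2 Adaptive methods without a bounded domain

Orabona and Pál [2018] show that scale-free mirror descent can fail on unbounded domains against adversarial losses. This happens even with scalar preconditioning. For stochastic smooth convex problems, in contrast, Attia and Koren [2023] control the iterates of ADAGRAD-NORM without a bounded domain.

For diagonal ADAGRAD on deterministic smooth convex problems, Traoré and Pauwels [2021] prove convergence of the iterates, and Liu et al. [2023] give explicit rates. Our upper bounds divide a distance by the accumulated growth of the metric. That idea comes from this literature and from variable-metric quasi-Fejér monotonicity [Combettes and Vũ, 2013].

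Besançon and Le [2026] make diagonal ADAGRAD diverge with large steps on a generalized smooth convex function. Ou and Wang [2026] study last iterates and lower bounds for stochastic ADAGRAD. To our knowledge, earlier work determines neither the dependence on the Kronecker exponent nor the best scaling.

## 3 Preliminaries

### 3.1 Stochastic convex optimization

Fix $m,n\ge1$ with $m+n\ge3$. An *instance* consists of a convex function $f:\mathbb R^{m\times n}\to\mathbb R$ with a minimizer $X^*$, and an oracle whose answers satisfy

$$|G_t|\le1,\qquad \mathbb E[G_t\mid\text{past}]\in\partial f(X_t).$$

We measure the regret $\mathcal R_T=\sum_{t\le T}(f(X_t)-f(X^*))$. The average iterate has error at most $\mathcal R_T/T$.

In our lower bounds, $G_t=g_t+N_t$. Here $g_t\in\partial f(X_t)$ may be selected arbitrarily, and the $N_t$ are independent and centered. Thus $\mathbb E\mathcal R_T$ is also the expected online regret against $X^*$ for the oblivious losses $f+\langle N_t,\cdot\rangle$.

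**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm of a linear map. For a positive definite operator $H$, let $\|Z\|_H^2=\langle Z,HZ\rangle$.

### 3.2 SHAMPOO$^{4p}$ with scaling

Fix $p\in(0,\frac12]$ and $\epsilon>0$. Starting from $X_1=0$, $L_0=\epsilon I_m$ and $R_0=\epsilon I_n$, the algorithm computes

$$L_t=L_{t-1}+G_tG_t^\top,\qquad R_t=R_{t-1}+G_t^\top G_t,$$
$$X_{t+1}=X_t-\gamma_tL_t^{-p}G_tR_t^{-p},\qquad \gamma_t=\Gamma(L_t,R_t).$$

Original SHAMPOO has $p=\frac14$ and $\Gamma=\eta$. For $p<\frac12$, Kim and Oh use

$$\Gamma_{\rm KO}(L,R)=\eta\,\frac{\big(\lambda_{\max}(L^p)\operatorname{tr}R^p+\lambda_{\max}(R^p)\operatorname{tr}L^p\big)^{1/2}}{(\operatorname{tr}L^{1-2p}\operatorname{tr}R^{1-2p})^{1/4}}.$$

For $p=\frac12$, the traces in the denominator become $\log\det(L/\epsilon)$ and $\log\det(R/\epsilon)$.

**Definition 1.** A positive function $\Gamma$ is a *regular scaling with decay $a<1$* if the following hold.

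- **(R1)** For some constant $C$, we have $\Gamma(L',R')\le c^C\Gamma(L,R)$ whenever $c\ge1$, $c^{-1}L\preceq L'\preceq cL$ and $c^{-1}R\preceq R'\preceq cR$.
- **(R2)** $\Gamma(\lambda I,\lambda I)=\lambda^{2p-a+o(1)}$ as $\lambda\to\infty$.

We require (R1) only when each argument $A$ satisfies $A\succeq\epsilon I$ and $\operatorname{tr}(A-\epsilon I)\ge1/16$.

Condition (R1) holds for eigenvalues and is preserved by positive sums, products and real powers. It also holds for $\log\det(A/\epsilon)$, which is bounded away from zero on the stated domain. Condition (R2) says that isotropic gradients produce steps of length $t^{-a+o(1)}$. Both original SHAMPOO and $\Gamma_{\rm KO}$ are regular with decay $\frac12$.

## 4 Regret bounds without bounded iterates

Constants in this section depend only on $m,n,p,\eta,\epsilon$. The proofs are in Appendices A and B.

**Theorem 2 (Regret with the existing scaling).** *Let $p<\frac12$ and $\Gamma=\Gamma_{\rm KO}$, or consider original SHAMPOO. On every instance,*

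$$\mathbb E\mathcal R_T\le C\big(|X^*|^2+\log^2(2T)\big)T^{1/2+\kappa},\qquad \mathbb ED_{\rm op}^2\le C\big(|X^*|^2+\log^2(2T)\big)T^{\kappa}.$$

The proof rewrites the update in a decreasing metric. Define

$$\Pi_t=(\det L_t\det R_t)^p,\qquad Q_t(Z)=L_t^pZR_t^p/\Pi_t,\qquad \omega_t=\gamma_t/\Pi_t.$$

Then $X_{t+1}=X_t-\omega_tQ_t^{-1}G_t$. Let $\lambda_t=\epsilon+\sum_{s\le t}|G_s|^2$.

**Lemma 3 (Decreasing metric).** *For every gradient sequence, $\lambda_t^{-\kappa}I\preceq Q_t\preceq Q_{t-1}$.*

In this metric, the squared step lengths have a logarithmic sum whenever $\gamma_t^2\le C\lambda_t^{2p-1}\Pi_t$. The factor $\Gamma_{\rm KO}$ satisfies this condition with room to spare when many eigenvalues are large. Using all of that room leads to the *determinant scaling*

$$\Gamma_{\det}(L,R)=\eta\,(\operatorname{tr}L)^{p-1/2}(\det L\det R)^{p/2}.$$

It is regular with decay $\frac{1-\kappa}2$, and it does not require knowledge of $T$.

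**Theorem 4 (Regret with determinant scaling).** *Let $p\le\frac12$ and $\Gamma=\Gamma_{\det}$. On every instance,*

$$\mathbb E\mathcal R_T\le C\big(|X^*|^2+\log^2(2T)\big)T^{(1+\kappa)/2}.$$

## 5 Matching lower bounds

Our main result shows that the loss $T^\kappa$ in Lemma 3 occurs on a fixed convex function. The proofs are in Appendices C and D.

**Theorem 5 (Lower bound).** *Let $\Gamma$ be regular with decay $a\in(0,1)$, and suppose $\kappa>1-2a$. For every $\zeta>0$, there are an instance with independent additive noise and a constant $c>0$ such that the following hold with probability at least $0.9$.*

1. *If $a+\kappa>1$, then $f(X_t)-f(X^*)\ge\frac12$ for every $t$.*
2. *If $a+\kappa\le1$, then $f(X_t)-f(X^*)\ge c\,t^{a+\kappa-1-\zeta}$ for every $t$.*
3. *In both cases, $\max_{s\le t}|X_s|\ge t^{\min\{\kappa,1-a\}/2-\zeta}$ for all large $t$.*

In the construction, noise arranges the eigenvalues of each accumulator in an approximately geometric progression with ratio $r$. Steps in the least damped direction are then $r^\kappa$ times longer than in the most damped direction. The objective draws the iterate along the former. The next burst of noise damps the way back and leaves a different direction least damped. Each cycle multiplies the squared distance by up to $r^\kappa$, while the total step length grows by about $r^{1-a}$. The directions turn slightly between cycles, which makes infinitely many cycles compatible with convexity.

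Longer steps counter this effect, but have their own cost.

**Proposition 6.** *For every regular scaling with decay $a<1$, there is an instance with independent additive noise on which $\mathcal R_T\ge T^{1-a-o(1)}$ surely.*

Let $e(\Gamma)$ be the infimum of the numbers $e$ for which $\mathbb E\mathcal R_T=O(T^e)$ on every instance, capped at one.

**Corollary 7 (Exact exponents).** *For every $p\in(0,\frac12]$ and $\eta,\epsilon>0$,*

$$e(\Gamma_{\rm KO})=\min\{1,\tfrac12+\kappa\},\qquad \min_{\Gamma\ \mathrm{regular}}e(\Gamma)=e(\Gamma_{\det})=\min\{1,\tfrac{1+\kappa}2\}.$$

For example, original SHAMPOO can stall forever on $3\times2$ matrices, and scaled SHAMPOO$^2$ can do so on $2\times2$ matrices. For $p=\frac14$, no regular scaling has a polynomial rate once $m+n\ge6$.

**Tightness.** For $\kappa<\frac12$, Theorems 2 and 5 also show that the worst-case growth exponent of $D_{\rm op}^2$ under $\Gamma_{\rm KO}$ is exactly $\kappa$. The fixed-step bound $D_{\rm op}^2\sqrt T$ of Kim and Oh therefore has the correct worst-case exponent.

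**Scope of the guarantees.** The hard instance depends on $\Gamma$, including $\eta$, but not on a horizon. Its initial distance is a large constant. Its noise is independent but not identically distributed. The lower bounds do not cover grafting, explicit time schedules, or a step size tuned to the instance.

## 6 Conclusion

**Summary of contributions.** The number $p(m+n-2)$ determines the worst-case rate of unconstrained SHAMPOO$^{4p}$. The existing scaling has a threshold at $\frac12$. Determinant scaling moves the threshold to $1$, and no regular scaling moves it further.

**Future directions and limitations.** We have not optimized constants. At either threshold we exclude polynomial rates, but do not decide whether slower convergence holds. Our upper bounds apply to exact gradients and to i.i.d. losses, and we do not determine the exact exponents in those narrower models.

## References

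K. An, Y. Liu, R. Pan, Y. Ren, S. Ma, D. Goldfarb, and T. Zhang. ASGO: Adaptive structured gradient optimization. *NeurIPS*, 2025.

A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. arXiv:2302.08783, 2023.

M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 2013.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

D. Kim and M. Oh. Sharper regret bounds for Shampoo. *NeurIPS*, 2026.

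D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration. *ICLR*, 2023.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Operations Research Letters*, 2021.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

## A Auxiliary lemmas

We use the Löwner–Heinz inequality: $0\preceq A\preceq B$ implies $A^s\preceq B^s$ for $0\le s\le1$. Write $P_t=\omega_tQ_t^{-1}$ and $H_t=P_t^{-1}$, so that $X_{t+1}=X_t-P_tG_t$.

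*Proof of Lemma 3.* All eigenvalues of $L_{t-1}^{-1/2}L_tL_{t-1}^{-1/2}$ are at least one, so the largest is at most their product. Hence

$$L_t/\det L_t\preceq L_{t-1}/\det L_{t-1}.$$

The same holds for $R_t$. Taking $p$th powers and Kronecker products gives $Q_t\preceq Q_{t-1}$. Each eigenvalue of $Q_t^{-1}$ is the $p$th power of a product of $m+n-2$ accumulator eigenvalues, each at most $\lambda_t$. This gives the lower bound. □

**Lemma 8 (Slow variation).** *Suppose $|G_t|\le1$, and let $d_t=\log(\Pi_t/\Pi_{t-1})$. Then $0\le d_t\le C$ and $\sum_{t\le T}d_t\le C\log(2T)$. Whenever (R1) applies to rounds $t-1$ and $t$,*

$$\Big|\frac{\omega_{t-1}}{\omega_t}-1\Big|\le Cd_t,\qquad \|P_t-P_{t-1}\|\le Cd_t\|P_t\|,\qquad \|H_t-H_{t-1}\|\le Cd_t\|H_t\|.$$

*Proof.* The first claims follow from $L_{t-1}\preceq L_t\preceq(1+1/\epsilon)L_{t-1}$ and $L_T\preceq(\epsilon+T)I$, and the same inequalities for $R$. By the preceding proof, consecutive accumulators are comparable within a factor $e^{d_t/p}$. Consecutive values of $\omega$, $P$ and $H$ are therefore comparable within a factor $e^{Cd_t}$. Since $d_t$ is bounded, $e^{Cd_t}-1\le C'd_t$. □

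## B Proof of the upper bounds

*Proof of Theorems 2 and 4.* For the scalings in these theorems, (R1) holds on all positive definite pairs. Put $\gamma_0=\Gamma(L_0,R_0)$ and $\Lambda=\log(2T)$.

The largest eigenvalue of each accumulator is comparable to $\lambda_t$. Hence $c\lambda_t^{2p}\le\Pi_t\le\lambda_t^{p(m+n)}$. In Theorem 2, $\gamma_t$ is comparable to $\lambda_t^{2p-1/2}$. In both theorems, therefore, $\gamma_t^2/\Pi_t\le C\lambda_t^{2p-1}$. For $0\le t\le T$ we also have

$$\omega_t\ge cT^{-1/2-\kappa}\ \text{ in Theorem 2},\qquad \omega_t\ge cT^{-(1+\kappa)/2}\ \text{ in Theorem 4}.\tag{1}$$

Let $z_t=\omega_t\|G_t\|_{Q_t^{-1}}$. By Cauchy–Schwarz and AM–GM,

$$z_t^2\le C\lambda_t^{2p-1}\big[\operatorname{tr}(L_t^{-2p}G_tG_t^\top)+\operatorname{tr}(R_t^{-2p}G_t^\top G_t)\big].$$

For $p<\frac12$, put $\psi_t=\operatorname{tr}L_t^{1-2p}+\operatorname{tr}R_t^{1-2p}\le(m+n)\lambda_t^{1-2p}$. Concavity of the trace power gives $z_t^2\le C(\psi_t-\psi_{t-1})/\psi_t$. For $p=\frac12$, concavity of $\log\det$ gives $z_t^2\le Cd_t$. In either case, $\sum_{t\le T}z_t^2\le C\Lambda$.

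Set $\Delta_t=X_t-X^*$, $U_t=\|\Delta_{t+1}\|_{Q_t}^2$ and $U^*=\max_{0\le t\le T}U_t$. The random variable $U^*$ is bounded for fixed $T$. Lemma 3 gives

$$U_t\le U_{t-1}-2\omega_t\langle G_t,\Delta_t\rangle+z_t^2,\qquad \omega_t|\langle G_t,\Delta_t\rangle|\le z_t\sqrt{U^*}.$$

Sum the first inequality and replace $\omega_t$ by the predictable weight $\omega_{t-1}$. By Lemma 8, the replacement costs at most $C\sum_td_tz_t\sqrt{U^*}\le C\Lambda\sqrt{U^*}$. Convexity then yields, for $t\le T$,

$$U_t+2\sum_{s\le t}\omega_{s-1}\big(f(X_s)-f(X^*)\big)\le U_0+C\Lambda+C\Lambda\sqrt{U^*}+2|\mathcal M_t|,\tag{2}$$

where $\mathcal M_t=\sum_{s\le t}\omega_{s-1}\langle G_s-\mathbb E[G_s\mid\text{past}],\Delta_s\rangle$ is a martingale. Doob's inequality gives

$$\mathbb E\max_{t\le T}\mathcal M_t^2\le4\,\mathbb E\sum_{t\le T}\omega_{t-1}^2\langle G_t,\Delta_t\rangle^2\le C\Lambda\,\mathbb EU^*.$$

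Maximizing (2) and taking expectations gives $\mathbb EU^*\le U_0+C\Lambda+C\Lambda\sqrt{\mathbb EU^*}$. Thus $\mathbb EU^*\le C(|X^*|^2+\Lambda^2)$. The same bound follows for the expected weighted sum in (2). Now (1) proves the regret bounds, and Lemma 3 proves the bound on $D_{\rm op}$. □

## C Proof of Theorem 5

### C.1 The instance

Transposing if necessary, assume $m\ge2$. Fix exponents $\mu,\nu$ with

$$\nu>1-a,\qquad \max\{0,1-2a\}<\mu<\min\{\kappa,2-2a\},\qquad \mu\le\nu.\tag{3}$$

If $a+\kappa>1$, take $\mu=\nu$ slightly above $1-a$. Otherwise take $\mu$ slightly below $\kappa$ and $\nu$ slightly above $1-a$.

**Directions.** Let $u_0,\dots,u_{m-1}$ be the standard basis of $\mathbb R^m$. For $j\ge1$, let $[j]\in\{1,\dots,m-1\}$ be congruent to $j$ modulo $m-1$. Let $y_j$ be the standard basis of $\mathbb R^n$, indexed modulo $n$. For $j\ge1$ and $k\ge m+n$, define

$$w_j=u_{[j]}-\frac{u_0}j,\qquad e_k=u_0+\sum_{i=k-m+2}^k\frac{u_{[i]}}i,$$
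$$v_j=y_j+\frac{\mathbf 1}j,\qquad e_k'=y_{k+1}+\sum_{i=k-n+2}^k\frac{y_{k+1}-y_i}i,$$
$$W_j=w_jv_j^\top,\qquad E_k=e_k(e_k')^\top,\qquad B=u_0\mathbf 1^\top.$$

All these vectors and matrices have norms between $1$ and a constant.

We have $\langle w_j,e_k\rangle=1/i-1/j$, where $i$ is the index in the sum defining $e_k$ with $[i]=[j]$. If $j\equiv k+1\pmod n$, then $\langle v_j,e_k'\rangle\ge1$. Otherwise $\langle v_j,e_k'\rangle=1/j-1/i$, where $i\equiv j\pmod n$ is an index in the sum defining $e_k'$. Consequently,

$$\begin{gathered}\langle B,E_k\rangle=1,\qquad \langle W_j,B\rangle\le-1/j,\qquad \sigma_{k+1}:=\langle W_{k+1},E_k\rangle\ge(k+1)^{-2},\\ \langle W_j,E_k\rangle\le0\quad(j\le k),\qquad \langle W_j,E_k\rangle\le-k^{-4}\quad(j\le k-m-n).\end{gathered}\tag{4}$$

We also need the following *basis property*. The vectors $w_{k-m+1},\dots,w_k$ form a basis in which unit vectors have coefficients $O(k^2)$, and the last $m-1$ of them span $e_k^\perp$. Indeed, $w_k-w_{k-m+1}$ is a multiple of $u_0$ of size at least $k^{-2}$, and $u_{[j]}=w_j+u_0/j$. The same property holds for $v_{k-n+1},\dots,v_k$ and $e_k'$, because their sum is $c\mathbf 1$ with $c\ge1$.

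**Scales.** Put

$$\tau_k=2^{k^3},\qquad r_k=2^{3k^2},\qquad K_k=2^{k^{3/2}}.$$

We omit the subscript when it is $k$. The notation $x\lesssim y$ means $x\le2^{Ck}y$. Thus $2^{Ck}=K^{o(1)}$, $K=r^{o(1)}$ and $r=\tau^{o(1)}$. For fixed $i$, we have $\tau r^{-i}\lesssim\tau_{k-i}\lesssim\tau r^{-i}$.

A large starting index $k_0$ will be chosen last. All constants and $o(1)$ terms are independent of $k_0$.

**Noise.** Stage $k\ge1$ starts at round $t_k$, with $t_1=1$. It has $\tau_k$ *noisy* rounds, with $N_t=\xi_tW_k/(2|W_k|)$ for independent uniform signs $\xi_t$. These are followed by $T_k$ *quiet* rounds with $N_t=0$, where

$$\bar L_k=\epsilon I+\sum_{j\le k}\frac{\tau_jw_jw_j^\top}{4|w_j|^2},\qquad \bar R_k=\epsilon I+\sum_{j\le k}\frac{\tau_jv_jv_j^\top}{4|v_j|^2},\qquad T_k=\Big\lceil\frac{\tau^{\nu+2p}}{\Gamma(\bar L_k,\bar R_k)}\Big\rceil.$$

By the basis property, all eigenvalues of $\bar L_k$ and $\bar R_k$ are $\tau^{1+o(1)}$. Regularity then shows that $T_k$ and $t_{k+1}$ are both $\tau^{a+\nu+o(1)}$.

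Let $\Omega$ be the event that, in every stage $k$, all partial sums of that stage's signs have absolute value at most $5k\sqrt{\tau_k}$. Kolmogorov's inequality gives $\mathbb P(\Omega)\ge1-\sum_k(25k^2)^{-1}>0.9$. The rest of the proof is deterministic on $\Omega$.

**Objective.** Define

$$F_k=(1+1/k)\tau_k^{\mu-\nu},\qquad \delta_k=F_k-F_{k+1},\qquad S_k=\tau_k^\nu r_k^\kappa,$$
$$\rho_k=\sqrt{F_kS_k/K_k},\qquad b_k=\delta_k/\rho_k.$$

Direct substitution gives

$$\rho=\tau^{\mu/2+o(1)},\qquad \frac{\rho_{k+1}}{\rho}=r^{\mu/2+o(1)},\qquad \delta\ge\frac F{(k+1)^2},\qquad F\tau^\nu\lesssim\frac{\rho_{k-1}^2}{K^2}.\tag{5}$$

The last inequality uses $\rho_{k-1}^2\gtrsim\tau^\mu r^{\kappa-\mu}/K$ and $\mu<\kappa$. The sequence $b_k$ is eventually decreasing.

Set $\beta_{k_0}=0$, and $\beta_k=(F_k/\rho_{k-1}+b_k)/\sigma_k$ for $k>k_0$. With $A_k=\beta_kW_k-b_kB$, define

$$\ell_{k_0}(X)=F_{k_0}+\langle A_{k_0},X\rangle,\qquad \ell_k(X)=\langle A_k,X\rangle\quad(k>k_0),$$
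$$f(X)=\max\Big\{0,\ \sup_{k\ge k_0}\ell_k(X)\Big\}.$$

For $k\ge k_0$, (4) and (5) imply

$$\langle A_j,E_k\rangle\le-b_k\ \ (k_0\le j\le k),\qquad \langle A_{k+1},E_k\rangle=\frac{F_{k+1}}\rho,\qquad \sup_{j>k}|A_j|\lesssim\frac{F_{k+1}}\rho.\tag{6}$$

The function $f$ is convex. Its Lipschitz constant is at most

$$2^{Ck_0}F_{k_0}/\rho_{k_0}=\tau_{k_0}^{\mu/2-\nu+o(1)}\le\tfrac14.\tag{7}$$

Thus $|G_t|\le1$ and $|G_1|\ge\frac14$, so (R1) applies from round one onward. Since $\langle A_j,B\rangle<0$ for every $j$, the function attains its minimum $0$ at a large positive multiple of $B$.

Finally, every subgradient $g$ of $f$ satisfies, for each $k\ge k_0$,

$$|g|\le-Ck\langle g,B\rangle+\sup_{j>k}|A_j|.\tag{8}$$

Indeed, $-\langle A_j,B\rangle\ge\beta_j/j+b_j$, so (8) holds for $0$ and for every $A_j$. It therefore holds on their closed convex hull.

### C.2 The preconditioner

Let $c_0=(1-a-\mu/2)/2>0$. Call a round $t$ of stage $k$ *good* if $\sum_{s\le t}|g_s|\le\tau^{1-c_0}$.

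**Lemma 9.** *There is $k_1$, independent of $k_0$, with the following properties. In a good round $t$ of stage $k\ge k_1$, the eigenvalues of $L_t,R_t$ are $\tau^{1+o(1)}$, those of $P_t$ are $\tau^{-a+o(1)}$, and*

$$\Big|\sum_{s=t_k}^tP_sN_s\Big|\le\tau^{1/2-a+o(1)}.\tag{9}$$

*If the round is also quiet, then, with $\pi=\tau^\nu/T_k$,*

$$\begin{gathered}\|P_t\|\lesssim\pi r^\kappa,\qquad \|W_k\|_{P_t}^2\lesssim\pi,\qquad |H_tE_k|\lesssim(\pi r^\kappa)^{-1},\\ \|Z\|_{P_t}^2\lesssim\pi r^{\kappa-p}|Z|^2\quad\text{for }Z\perp E_k.\end{gathered}\tag{10}$$

*Proof.* The accumulator formed from the noise alone lies between $\bar L_{k-1}$ and $\bar L_k$. It differs from $L_t$ by at most $2\sum_{s\le t}|g_s|\le2\tau^{1-c_0}$ in norm. The two matrices are therefore comparable within a factor two, and the same holds on the right. Together with regularity, this proves the eigenvalue claims. Earlier rounds of the stage are also good, so summation by parts, Lemma 8 and the definition of $\Omega$ give (9).

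In a quiet round, $(L_t,R_t)$ is within a factor two of $(\bar L_k,\bar R_k)$. Hence $\gamma_t\tau^{-2p}$ is comparable to $\pi$, and $w_j^\top L_t^{-1}w_j\le C/\tau_j$ for $j\le k$. For a unit vector $x$, the basis property gives

$$x^\top L_t^{-1}x\lesssim\frac{r^{m-1}}\tau,\qquad x^\top L_t^{-1}x\lesssim\frac{r^{m-2}}\tau\ \text{ if }x\perp e_k.$$

Since $e_k$ is orthogonal to the last $m-1$ noise directions, $e_k^\top L_te_k\lesssim\tau r^{1-m}$. The corresponding estimates hold for $R_t$.

For unit vectors $x,y$, Jensen's inequality gives

$$\|xy^\top\|_{P_t}^2\le\gamma_t(x^\top L_t^{-1}x)^p(y^\top R_t^{-1}y)^p.$$

The operator $P_t$ has an eigenbasis of such products, so the first two bounds in (10) follow. The space $E_k^\perp$ has an orthonormal basis of products with $x\perp e_k$ or $y\perp e_k'$, which gives the fourth. Finally, $|L_t^px|\le(x^\top L_tx)^p$ because $2p\le1$. Apply this to $e_k/|e_k|$, and its analogue to $e_k'/|e_k'|$, to obtain the third. □

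The good noisy rounds of a stage contribute only $\tau^{1-a+o(1)}$ to $\sum_t\|P_t\|$. This is smaller than $\tau^\nu$ by a fixed power of $\tau$. Summing over the good rounds of stage $k$ therefore gives

$$\sum_t\|P_t\|\lesssim S,\qquad \sum_t\|W_k\|_{P_t}^2\lesssim\tau^\nu,\qquad \sum_t\|Z_t\|_{P_t}^2\lesssim Sr^{-p}.\tag{11}$$

The last bound holds for any $Z_t\perp E_k$ with $|Z_t|\lesssim1$ in quiet rounds and $|Z_t|\le\tau^{o(1)}$ in noisy rounds.

### C.3 Comparison with a proximal sequence

Put $\iota_k=K_k^{-1/2}$ and $\theta_k=\frac18+6\sum_{k_0\le j<k}\iota_j$. For large $k_0$, every $\theta_k$ is at most $\frac14$. We prove the following statement by induction on $k\ge k_0$.

> **(I$_k$)** All rounds of stages $k_1,\dots,k-1$ are good, and
> $$\max_{t\le t_k}|X_t|\le\rho/K^2,\qquad \ell_k(X_{t_k})\ge(1-\theta)F,\qquad f(X_{t_k})\le(1+\theta)F.$$

Assume (I$_k$). During stage $k$, use the algorithm's actual metrics to define

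$$Y_{t_k}=X_{t_k},\qquad Y_{t+1}=\operatorname*{argmin}_Y\Big\{f(Y)+\tfrac12\|Y-Y_t\|_{H_t}^2\Big\}.$$

Write $J_t=Y_{t+1}-Y_t$. Then $g_t'=-H_tJ_t\in\partial f(Y_{t+1})$, so

$$f(Y_t)-f(Y_{t+1})\ge\|J_t\|_{H_t}^2.\tag{12}$$

Since $f\ge0$, these decreases sum to at most $2F$. Over any set of rounds in the stage, and for any matrices $Z_t$, Cauchy–Schwarz gives

$$\sum_t|\langle Z_t,J_t\rangle|\le\Big(2F\sum_t\|Z_t\|_{P_t}^2\Big)^{1/2}.\tag{13}$$

**Lemma 10.** *Assume (I$_k$), and let $c_1=(\mu/2+a-1/2)/3>0$. Every round of stage $k$ is good. For $t_k\le t\le t_{k+1}$,*

$$|Y_t|\le K\rho/2,\qquad |X_t-Y_t|\le\rho\tau^{-c_1}.$$

*Proof.* We induct on $t$. Suppose the two estimates hold through time $t<t_{k+1}$ and the earlier rounds of the stage are good. Then $|X_s|\le K\rho$ for all $s\le t$. Also $\|H_s\|\le\tau^{a+o(1)}$ for $s<t$, since the rounds before stage $k_1$ have bounded metrics.

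Summation by parts and Lemma 8 give

$$\Big|\sum_{s<t}G_s\Big|=\Big|\sum_{s<t}H_s(X_s-X_{s+1})\Big|\le\tau^{a+o(1)}\rho.$$

On $\Omega$, we have $|\sum_{s<t}N_s|\le\tau^{1/2+o(1)}\le\tau^a\rho$ by (3). Now sum (8) over $s<t$, and use $t_{k+1}F/\rho=\tau^{a+o(1)}\rho$ and $|g_t|\le1$. We obtain

$$\sum_{s\le t}|g_s|\le\tau^{a+o(1)}\rho\le\tau^{1-c_0}.$$

Thus round $t$ is good. Equations (11) and (13) give $\sum_{s=t_k}^t|J_s|\lesssim\sqrt{FS}=\rho\sqrt K$, which proves the bound on $Y_{t+1}$. Equation (12) also gives

$$\sum_{s=t_k}^t|g_s'|\le\Big(2F\sum_{s=t_k}^t\|H_s\|\Big)^{1/2}\le\tau^{a+o(1)}\rho.$$

Let $\Xi_s=\sum_{i=t_k}^{s-1}P_iN_i$ and $V_s=X_s+\Xi_s-Y_s$. Then $V_{t_k}=0$ and

$$V_{s+1}=V_s-P_s(g_s-g_s'),\qquad V_s=(X_s-Y_{s+1})+\Xi_s-P_sg_s'.$$

Convexity gives $\langle g_s-g_s',X_s-Y_{s+1}\rangle\ge0$. Expanding the square therefore yields

$$\|V_{s+1}\|_{Q_s}^2\le\|V_s\|_{Q_s}^2+C\omega_s(|g_s|+|g_s'|)(|\Xi_s|+\|P_s\|).$$

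These inequalities telescope by Lemma 3. By Lemma 9, the eigenvalues of $Q_s$ are $\tau^{-\kappa+o(1)}$, and $\omega_s=\tau^{-a-\kappa+o(1)}$. Using (9) and the two gradient sums,

$$|V_{t+1}|^2\le\rho\,\tau^{1/2-a+o(1)}=\rho^2\tau^{-3c_1+o(1)}.$$

Together with (9), this bounds $|X_{t+1}-Y_{t+1}|$ as claimed. □

### C.4 One stage

Assume (I$_k$), and write $F'=F_{k+1}$ and $x_t=\langle B,Y_t-Y_{t_k}\rangle/\rho$.

**Lemma 11.** *For $t_k\le t\le t_{k+1}$,*

$$|Y_t-\rho x_tE_k|\le\rho/K,\qquad \max\{\ell_k(Y_t),\ell_{k+1}(Y_t)\}\ge(1-\theta-2\iota)F'.\tag{14}$$

*At $t=t_{k+1}$,*

$$f(Y_t)\le(1+\theta+2\iota)F',\qquad \ell_{k+1}(Y_t)\ge(1-\theta-5\iota)F',\qquad x_t\ge\tfrac12.\tag{15}$$

*Proof.* For any unit matrix $Z$, the matrix $Z-\langle Z,E_k\rangle B$ is bounded and orthogonal to $E_k$. Testing with it in (11) and (13) gives

$$|Y_t-Y_{t_k}-\rho x_tE_k|\lesssim\rho\sqrt K\,r^{-p/2}.$$

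Since $|Y_{t_k}|\le\rho/K^2$, the first part of (14) follows.

Next, $\beta_k\lesssim F/\rho_{k-1}$. Equations (5), (11) and (13) give $\beta_k|\langle W_k,Y_t-Y_{t_k}\rangle|\lesssim F/K$. With (6), we obtain

$$|\ell_k(Y_t)-\ell_k(Y_{t_k})+\delta x_t|\le\iota F,\qquad |\ell_{k+1}(Y_t)-F'x_t|\le\iota F'.\tag{16}$$

Average the two lower bounds with weights $F'/F$ and $\delta/F$. The terms containing $x_t$ cancel, proving the second part of (14).

For $j\ge k+2$, (5), (6) and Lemma 10 give $\ell_j(Y_t)\le F'/4$. Near each $Y_t$, therefore, $f$ is the maximum of $\ell_{k_0},\dots,\ell_{k+1}$.

Call round $t$ *free* if $\ell_{k+1}(Y_{t+1})<f(Y_{t+1})$. In a free round, $g_t'$ is a convex combination of $A_{k_0},\dots,A_k$. Thus $\langle H_tE_k,J_t\rangle\ge b_k$ by (6). Define

$$h_t=\langle H_tE_k,J_t\rangle/\|E_k\|_{H_t}^2.$$

By Cauchy–Schwarz and (12), every free round satisfies

$$h_t\ge b_k\|E_k\|_{H_t}^{-2},\qquad f(Y_t)-f(Y_{t+1})\ge b_kh_t.\tag{17}$$

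The matrix $Z_t=H_tE_k/\|E_k\|_{H_t}^2-B$ is orthogonal to $E_k$, and its norm is at most $|H_tE_k|\|P_t\|+|B|$. By Lemma 9, it is admissible in (11). Hence (13), summed over the whole stage, gives

$$\sum_t|h_t-\rho(x_{t+1}-x_t)|\le\rho/K.\tag{18}$$

Some round is not free. Otherwise (10) and (17), summed over the quiet rounds, would give a total decrease $\gtrsim b_k^2S=\delta^2K/F\gtrsim FK$, which exceeds $2F$.

Let $s$ be the first round that is not free. A single step satisfies $|J_s|\le\|P_s\|$, so $|x_{s+1}-x_s|\le1/K$. Equations (12) and (16)–(18) imply

$$f(Y_{s+1})\le f(Y_{t_k})-\delta x_{s+1}+\iota F,\qquad f(Y_{s+1})\le F'(x_{s+1}+\iota).$$

Averaging with the same weights as before gives $f(Y_{s+1})\le(1+\theta+2\iota)F'$. Since $f(Y_t)$ is nonincreasing, the first part of (15) follows.

Finally, let $s'$ be the last round that is not free. All later $h_t$ are positive, so (18) gives $x_{t_{k+1}}\ge x_{s'+1}-1/K$. By (16),

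$$\ell_{k+1}(Y_{t_{k+1}})\ge\ell_{k+1}(Y_{s'+1})-3\iota F'=f(Y_{s'+1})-3\iota F'.$$

Now (14) proves the second part of (15), and (16) proves the third. □

### C.5 Completing the induction

**Initial step.** Take $k=k_0$. By (7), the Lipschitz constant of $f$ is at most $\tau_{k_0}^{\mu/2-\nu+c_0/2}$, and this exponent is negative. We may choose $k_1$ so that $t_{j+1}\le\tau_j^{a+\nu+c_0/2}$ for $j\ge k_1$. For $k_1\le j<k_0$, the product of these bounds is at most $\tau_j^{1-c_0}$. All rounds of those stages are therefore good.

The rounds before stage $k_1$ move the iterate by at most a constant. By (7) and (11), the remaining subgradient steps before $t_k$ have total length

$$\lesssim(F/\rho)Sr^{-\nu}=\rho Kr^{-\nu}.$$

By (9), the noise contributes a displacement of at most $\tau^{\max\{0,1/2-a\}+o(1)}$. Thus $|X_t|\le\rho/K^2$ for $t\le t_k$, using (3).

At these points, $\ell_{k_0}(X_t)=(1+o(1))F$, while all other pieces are $o(F)$ uniformly by (6). This proves (I$_{k_0}$), and it gives $f(X_t)\ge F_{k_0}/2$ for $t\le t_{k_0}$.

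**Inductive step.** Assume (I$_k$). Every piece with $j>k-m-n$ satisfies $|A_j|\le\tau^{o(1)}F'/\rho$. Lemma 10 therefore gives

$$|\ell_j(X_t)-\ell_j(Y_t)|\le\iota F'\qquad(t_k\le t\le t_{k+1}).\tag{19}$$

In particular, (14) shows that

$$f(X_t)\ge F_{k+1}/2\qquad\text{throughout stage }k.\tag{20}$$

At $t=t_{k+1}$, we have $|X_t-\rho x_tE_k|\le2\rho/K$ and $x_t\ge\frac12$. For $k_0<j\le k-m-n$, (4) then gives

$$\ell_j(X_t)\le-\frac\rho2(\beta_jk^{-4}+b_j)+C(\beta_j+b_j)\frac\rho K<0.$$

If $k_0\le k-m-n$, we likewise have $\ell_{k_0}(X_t)\le F_{k_0}-b_{k_0}\rho/4<0$ by (5). Hence (15) and (19) give

$$f(X_t)\le(1+\theta+3\iota)F',\qquad \ell_{k+1}(X_t)\ge(1-\theta-6\iota)F'.$$

Also $K\rho\le\rho_{k+1}/K_{k+1}^2$ by (5). With Lemma 10, this proves (I$_{k+1}$).

**The three conclusions.** If $a+\kappa>1$, then $\mu=\nu$ and $F_k\ge1$, so (20) and the initial step prove part 1.

For a round $t$ of stage $k$, we have $\tau^{1-o(1)}\le t\le\tau^{a+\nu+o(1)}$. Moreover, $|X_{t_k}|\ge\rho_{k-1}/4$ for $k>k_0$. Thus

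$$f(X_t)\ge t^{\mu-\nu-o(1)},\qquad \max_{s\le t}|X_s|\ge t^{\mu/(2(a+\nu))-o(1)}.$$

Taking $\nu$ sufficiently close to $1-a$ and $\mu$ sufficiently close to $\min\{\kappa,1-a\}$ proves parts 2 and 3. The finitely many early rounds in part 2 are absorbed into $c$, since each has a positive deterministic lower bound. □

## D Proofs of Proposition 6 and Corollary 7

*Proof of Proposition 6.* Take $f(X)=|X|/(32(m+n))$. Let $N_t$ have the single nonzero entry $\xi_t/2$, in row $t\bmod m$ and column $t\bmod n$. Then $\frac14\le|G_t|\le1$ and

$$L_t\succeq\Big(\frac14\Big\lfloor\frac tm\Big\rfloor-\frac t{16(m+n)}\Big)I.$$

The analogous inequality holds for $R_t$, so all accumulator eigenvalues are comparable to $t$ for large $t$. Regularity gives $|X_{t+1}-X_t|=t^{-a+o(1)}$. By the triangle inequality, $f(X_t)+f(X_{t+1})\ge t^{-a-o(1)}$. Summing proves the claim. □

*Proof of Corollary 7.* For $\Gamma_{\rm KO}$, Theorem 5 with $a=\frac12$ gives the lower bound. Theorem 2 gives the upper bound when $\kappa<\frac12$, which forces $p<\frac12$. Otherwise the upper bound is the cap.

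Now let $\Gamma$ be any regular scaling. If $a\le\max\{0,\frac{1-\kappa}2\}$, Proposition 6 gives $e(\Gamma)\ge\min\{1,\frac{1+\kappa}2\}$. Otherwise $a>0$ and $\kappa>1-2a$, and Theorem 5 gives

$$e(\Gamma)\ge\min\{1,a+\kappa\}\ge\min\{1,\tfrac{1+\kappa}2\}.$$

Theorem 4 shows that $\Gamma_{\det}$ attains this value. □
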